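# Posterior Sampling with Learned Denoisers up to the Message Passing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model gives access to a prior only through an approximate denoiser. We study when such a denoiser suffices to sample from the posterior of a linear model with Gaussian design, at proportional sample size and constant signal-to-noise ratio.

We give an algorithm that uses a bounded number of denoiser calls and matrix–vector products, and has arbitrarily small error in normalized Wasserstein distance. The prior need not be a product or log-concave. The denoiser need only be Lipschitz, with an arbitrary constant, and have small excess risk per coordinate. The algorithm succeeds under an explicit condition on the prior's MMSE curve. This condition is necessary for a diffusion sampler with an accurate and stable message passing drift. For product priors we obtain the range of sample sizes conjectured by Montanari and Wu, apart from finitely many values.

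## 1 Introduction

Consider the Bayesian linear model
$$\theta\sim\pi,\qquad y=X\theta+\sigma g_0, \tag{1}$$
where $\pi$ is a distribution on $\mathbb R^p$, the matrix $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathsf N(0,1/p)$ entries, and $g_0\sim \mathsf N(0,I_n)$. The three are independent, and $n/p\to\delta\in(0,\infty)$. We want to sample from the posterior $\mu_{X,y}$.

In many applications there is no formula for $\pi$. Let $z_\gamma=\gamma\theta+B_\gamma$, where $B$ is an independent Brownian motion. What is available is a trained approximation $\hat\eta_\gamma$ of the denoiser
$$\eta_\gamma(z)=\mathbb E[\theta\mid z_\gamma=z].$$
This approximation is enough to generate samples from $\pi$. We ask when it is also enough for $\mu_{X,y}$.

There are two obstacles. First, the task is cryptographically hard for some priors and measurement matrices [GJP+24]. Second, training controls the error of $\hat\eta_\gamma$ only on typical inputs. We allow its squared error to be a small constant *per coordinate*, so the total error grows linearly with $p$.

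### 1.1 The diffusion process and the stability problem

Let $m_t^{\rm B}=\mathbb E[\theta\mid X,y,z_t]$. By the innovations theorem [LS77, Chapter 7],
$$W_t=z_t-\int_0^t m^{\rm B}_u\,du \tag{2}$$
is a standard Brownian motion independent of $(X,y)$. Since $m_t^{\rm B}\to\theta$ as $t\to\infty$, simulating (2) gives a posterior sample. This is stochastic localization [Eld13], used as an algorithm as in [AMS22].

Montanari and Wu [MW23] showed that the drift $m^{\rm B}_t$ can be replaced by an estimator with small error per coordinate. The estimator must be Lipschitz in $z_t$, with a constant that stays bounded as the accuracy improves. They built such an estimator from approximate message passing (AMP), for product priors and large $\delta$. They conjectured that sampling succeeds for all $\delta$ above the threshold $\delta_{\rm alg}$ of optimal estimation by AMP, and identified the Lipschitz property as the obstruction.

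For a learned denoiser, even the usual route to that property is unavailable. The map $\hat\eta_\gamma$ need not be a gradient, so there is no free energy whose local convexity could be proved.

### 1.2 Contributions

**Posterior sampling from a prior denoiser.** Theorem 1 shows that accuracy and Lipschitz continuity of the *prior* denoiser suffice to sample from the *posterior*, with a number of calls independent of $p$. The admissible sample sizes depend on $\pi$ only through its MMSE curve. They do not depend on the Lipschitz constant.

**The threshold.** Corollary 2 gives the regression part of the conjecture of [MW23], with a modified drift and outside a finite set of values of $\delta$. Proposition 3 shows that our threshold condition cannot be weakened within their scheme.

**A stabilized AMP iteration.** We average the denoiser over small Gaussian perturbations and renormalize the residual. The resulting iteration contracts at a rate set by the slope of the MMSE curve. The proof uses information identities and no explicit form of the prior.

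### 1.3 Notations

For vectors in either $\mathbb R^p$ or $\mathbb R^n$, we write $\langle u,v\rangle=u^{\mathsf T}v/p$ and $|u|=\langle u,u\rangle^{1/2}$. The distance $W_{2,p}$ is the 2-Wasserstein distance for $|\cdot|$. A vector is $o_P(1)$ if its norm tends to zero in probability.

## 2 Further related work

**Diffusion priors.** Bruna and Han [BH24] reduce posterior sampling to log-concave sampling when the covariances of all tilts of the prior are small relative to the measurement operator. Xun, Gupta and Price [XGP25] treat strongly log-concave priors, and locally log-concave ones given a coarse observation of the signal. They require inverse-polynomial score error. Lee, Xu and Chi [LXC26] treat Bernoulli–Gaussian priors under random measurements.

The first two works allow general matrices, and [XGP25] bounds total variation. We assume a Gaussian design and bound $W_{2,p}$. In return we allow general priors and score error linear in $p$, and we reach the AMP threshold.

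**Explicit priors.** For product priors, Cui, Yu and Liu [CYL24] reach the AMP threshold in a smoothed and normalized KL divergence. Their Wasserstein bound assumes that the posterior mean is Lipschitz. Local convexity of the TAP free energy, used in [MW23], was proved for product priors in [CFLM23]. Total variation guarantees are known for spherical spin glasses [HMP24], the Sherrington–Kirkpatrick model [LSS26] and $\mathbb Z_2$ synchronization [Li26]. They rely on the explicit form of those measures. Ghio et al. [GDKZ24] predicted that diffusion samplers fail when the localization path meets a first-order transition.

**Techniques.** AMP with general denoisers is due to [MMB16], where the noise level is estimated from the residual. Its state evolution was proved in [BMN20]. Lemma A.2 is a form of the conditioning method of [Bol14, BM11]. Lemma B.2 adapts interpolation and area arguments from [DM14, RP19, BMDK20]. Step 4 of Lemma C.1 bounds an expected supremum by a mutual information, as in [RZ16].

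## 3 Main results

### 3.1 General setting

The *model parameters* are:

- numbers $\delta,\sigma>0$ and $R\ge1$;
- a continuous function $L:(0,\infty)\to[1,\infty)$;
- a non-increasing $C^1$ function $\mathsf e$ on $(0,\infty)$ with $0\le\mathsf e(\gamma)\le1/(1+\gamma)$.

The last bound holds for the MMSE of any prior with unit second moment. Put $\kappa=-\mathsf e'$.

An instance $(n,p,\pi,\hat\eta)$ is **$\epsilon$-admissible** if $p\ge1/\epsilon$, $|n/p-\delta|\le\epsilon$, and the following hold for all $\gamma\in[\epsilon,1/\epsilon]$.

- **(H1)** (Normalization) $|\theta|\le R$ almost surely, and $\mathbb E\big||\theta|^2-1\big|\le\epsilon$.
- **(H2)** (MMSE curve) $\mathbb E\big||\theta-\eta_\gamma(z_\gamma)|^2-\mathsf e(\gamma)\big|\le\epsilon$.
- **(H3)** (Excess risk) $\mathbb E|\hat\eta_\gamma(z_\gamma)-\eta_\gamma(z_\gamma)|^2\le\epsilon$.
- **(H4)** (Regularity) $\hat\eta_\gamma$ is $L(\gamma)$-Lipschitz.

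We also assume $|\hat\eta_\gamma|\le R$, which can be arranged by projection. The exact denoiser need not be Lipschitz, and $L(\gamma)$ may diverge as $\gamma\to0$.

**Remark 3.1 (Examples).** After normalization, the following priors are admissible for every $\epsilon$ and large $p$, in any orthonormal basis.

1. Products of i.i.d. bounded blocks of fixed size, with $\hat\eta=\eta$.
2. Stationary finite-state Markov chains with positive transition probabilities. Their conditional covariances decay exponentially, uniformly in the observation. This gives (H4), and also (H2) with a $C^1$ curve.
3. Mixtures of $e^{o(p)}$ translates of a centered prior from example 1, whose centers have equal norm and are at constant distance from one another.

In example 3 the exact denoiser can have Lipschitz constant of order $p$. However, the typical observations from different components are at distance of order $\gamma$. Kirszbraun's theorem therefore glues the component denoisers into an admissible $\hat\eta_\gamma$.

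Define $\mathsf t(\gamma)=\gamma-\delta/(\sigma^2+\mathsf e(\gamma))$. Our threshold condition is
$$\mathsf t'(\gamma)>0\quad\text{whenever}\quad\mathsf t(\gamma)\ge0. \tag{T}$$
Let $\gamma_t$ be the smallest solution of $\mathsf t(\gamma)=t$, for $t\ge0$, and set
$$e_t=\mathsf e(\gamma_t),\qquad \psi_t=\frac1{\sigma^2+e_t},\qquad a_t=\delta\psi_t=\gamma_t-t,\qquad \rho_t=\psi_t\sqrt{\delta\kappa(\gamma_t)} .$$
Under (T) the solution is unique and $C^1$ in $t$, and $\rho_t^2=1-\mathsf t'(\gamma_t)<1$.

### 3.2 Mean estimation

Bayes AMP at time $t$, with input $z$, starts from $m^0=0$ and $\omega^{-1}=0$. It iterates
$$
\begin{aligned}
\omega^j&=\psi_{t,j}\,(y-Xm^j+e_{t,j}\,\omega^{j-1}),\\
r^{j+1}&=z+X^{\mathsf T}\omega^j+\delta\psi_{t,j}\,m^j,\qquad m^{j+1}=\hat\eta_{\gamma_{t,j+1}}(r^{j+1}).
\end{aligned}\tag{3}
$$
The scalars are $e_{t,0}=1$, $\psi_{t,j}=1/(\sigma^2+e_{t,j})$, $\gamma_{t,j+1}=t+\delta\psi_{t,j}$ and $e_{t,j+1}=\mathsf e(\gamma_{t,j+1})$. By monotonicity, $\gamma_{t,j}\uparrow\gamma_t$. Under (T), Dini's theorem makes this uniform on bounded time intervals.

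The sampler uses (3) only for initialization. Afterwards it uses the **stabilized step** at time $t$, which maps $(m,\omega)$ to
$$
\begin{aligned}
m^+&=\frac1J\sum_{i=1}^J\hat\eta_{\gamma_t+s^2}\big(z+X^{\mathsf T}\omega+a_tm+s\,h^{(i)}\big),\\
\omega^+&=\mathsf S_t\big(\psi_t(y-Xm^++e_t\omega)\big).
\end{aligned}\tag{4}
$$
Here the $h^{(i)}$ are fresh standard Gaussian vectors, and
$$\mathsf S_t(x)=\frac{\sqrt{a_t}\,x}{\max(|x|,\sqrt{a_t}/2)}.$$
This map is 2-Lipschitz, and it sends every $x$ with $|x|\ge\sqrt{a_t}/2$ to the sphere of radius $\sqrt{a_t}$.

Both modifications have a role in the proof. Averaging makes the denoiser nearly linear on a ball of radius proportional to $s$, at the price of a bias of order $s^2$. The diffusion amplifies this bias by only a constant factor, so it stays inside that ball. Normalization removes the one direction in which the response of $\hat\eta$ is not controlled by $\mathsf e$.

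### 3.3 Sampling algorithm and guarantees

> **Algorithm 1.** Input: $(X,y)$, the denoiser $\hat\eta$, and parameters $(K_0,K,N,\Delta,s,J)$.
>
> 1. Set $\hat z=0$. Run (3) with $t=0$, $z=0$, and set $(m,\omega)=(m^{K_0},\omega^{K_0})$.
> 2. For $\ell=1,\dots,N$:
>    - draw $w_\ell\sim\mathsf N(0,I_p)$ and set $\hat z\leftarrow\hat z+\Delta m+\sqrt\Delta\,w_\ell$;
>    - apply (4) to $(m,\omega)$ a total of $K$ times, at time $\ell\Delta$ with input $\hat z$.
> 3. Return $\theta^{\rm alg}=m$.

Let $\mu^{\rm alg}_{X,y}$ be the law of the output given $(X,y)$.

**Theorem 1.** *Assume* (T). *For every $\xi>0$ there are $\epsilon>0$ and parameters $(K_0,K,N,\Delta,s,J)$, depending only on $\xi$ and the model parameters, such that every $\epsilon$-admissible instance satisfies*
$$\mathbb E\,W_{2,p}\big(\mu_{X,y},\mu^{\rm alg}_{X,y}\big)^2\le\xi^2 .$$

The algorithm makes $K_0+NKJ$ denoiser calls and $O(np)$ further operations. The proof occupies Appendices A–D.

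To express (T) as a sample size threshold, let $\mathsf d(\gamma)=\gamma(\sigma^2+\mathsf e(\gamma))$. For product priors, [MW23] define $\delta_{\rm alg}$ through the potential
$$\frac{\sigma^2\gamma}2-\frac\delta2\log\gamma+\frac12\int_0^\gamma\mathsf e(u)\,du .$$
It is the least value such that, for all larger $\delta$, the first stationary point of this potential is its unique global minimizer.

**Corollary 2.** *Condition* (T), *and hence the conclusion of Theorem 1, holds in both of the following cases.*

1. *For any curve $\mathsf e$, when $\delta>\sup\{\mathsf d(\gamma):\mathsf d'(\gamma)\le0\}$.*
2. *For $\pi=\pi_\Theta^{\otimes p}$, with $\pi_\Theta$ of bounded support and unit second moment, for all but finitely many $\delta>\delta_{\rm alg}$.*

The next result is a converse for the scheme of [MW23]. Its second hypothesis combines their accuracy and Lipschitz conditions.

**Proposition 3.** *Consider $\epsilon_p$-admissible instances with $\epsilon_p\to0$. Suppose that:*

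1. *For every $t\ge0$, iteration* (3) *with input $z_t$ satisfies $\lim_{j}\limsup_p\mathbb E|m^j-m_t^{\rm B}|^2=0$.*
2. *For every $T$ there are $C,c>0$ with the following property. For all $t\le T$ and $\iota>0$, some estimator $\hat m(z)=\hat m(z;X,y)$ with $|\hat m|\le R$ satisfies, with probability tending to one,*
$$|\hat m(z)-m^{\rm B}_t|\le C|z-z_t|+\iota\quad\text{for all }|z-z_t|\le c.$$

*Then* (T) *holds.*

Both statements are proved in Appendix E.

**Remark 3.2 (Scope).** Total variation cannot replace $W_{2,p}$ in Theorem 1. For tiny $u$, the uniform priors on $\{\pm1\}^p$ and $\{\pm(1-u)\}^p$ share an admissible denoiser and generate almost indistinguishable data. Their posteriors have disjoint supports.

We do not optimize the dependence on $\xi$. We also do not claim that (T) is necessary for samplers of other kinds.

## Appendix A. Technical preliminaries

In all appendices we consider $\epsilon_p$-admissible instances with $\epsilon_p\to0$. Section D.3 explains why this suffices. Convergence of random variables is in probability unless stated otherwise. We use three standard facts.

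- $\|X\|_{\rm op}\to1+\sqrt\delta$.
- A function of a standard Gaussian vector that is $C$-Lipschitz for $|\cdot|$ has variance at most $C^2/p$. We call this Gaussian concentration.
- With $\Sigma_\gamma=\operatorname{Cov}(\theta\mid z_\gamma)$, one has [GSV05, Eld20]
$$\tfrac{d}{d\gamma}I(\theta;z_\gamma)=\tfrac12\mathbb E\operatorname{Tr}\Sigma_\gamma,\qquad \tfrac{d}{d\gamma}\mathbb E\operatorname{Tr}\Sigma_\gamma=-\mathbb E\operatorname{Tr}\Sigma_\gamma^2 .$$

We abbreviate $\eta_\gamma(z_\gamma)$ to $\eta_\gamma$.

**Lemma A.1.** *Fix $0<\gamma\le\gamma'$.*

(a) *$|\eta_{\gamma'}-\eta_\gamma|^2\to\mathsf e(\gamma)-\mathsf e(\gamma')$ in $L^1$.*

(b) *If $|u|=O_P(1)$ and $u$ is conditionally independent of $\theta$ given $z_\gamma$, then $\langle\theta-\eta_\gamma,u\rangle\to0$.*

(c) *$\langle B_\gamma,\eta_\gamma\rangle\to\gamma\,\mathsf e(\gamma)$.*

*Proof.* (a) Given $(z_\gamma,z_{\gamma'})$, the conditional mean of $|\theta-\eta_\gamma|^2-|\theta-\eta_{\gamma'}|^2$ is $|\eta_{\gamma'}-\eta_\gamma|^2$. Apply (H2).

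(b) Fix $\tau>0$. Since $\int_\gamma^{\gamma+\tau}\mathbb E\operatorname{Tr}\Sigma_x^2\,dx\le R^2p$, some $x\in[\gamma,\gamma+\tau]$ has $\mathbb E\|\Sigma_x\|_{\rm op}\le R\sqrt{p/\tau}$. Also
$$\Sigma_\gamma=\mathbb E[\Sigma_x\mid z_\gamma]+\operatorname{Cov}(\eta_x\mid z_\gamma).$$
Bounding the last term by its trace gives $\limsup\mathbb E\|\Sigma_\gamma\|_{\rm op}/p\le\mathsf e(\gamma)-\mathsf e(\gamma+\tau)$. Let $\tau\to0$. The claim follows because the conditional second moment of $\langle\theta-\eta_\gamma,u\rangle$ is at most $|u|^2\|\Sigma_\gamma\|_{\rm op}/p$.

(c) We have $\langle B_\gamma,\theta\rangle\to0$, and
$$\langle B_\gamma,\eta_\gamma-\theta\rangle=\langle z_\gamma-\gamma\eta_\gamma,\eta_\gamma-\theta\rangle+\gamma|\theta-\eta_\gamma|^2.$$
Apply (b) and (H2). ∎

Put $U=(\theta,g_0,B)$. A *procedure* makes a fixed number $Q$ of queries $v\mapsto Xv$ and $Q$ queries $\omega\mapsto X^{\mathsf T}\omega$, in a fixed order. Each query is a measurable function of $U$ and the earlier answers. The first query is $\theta$, so $y$ is available afterwards. Unused queries may be added freely.

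**Lemma A.2.** *For every procedure there are, on an enlarged probability space:*

- *independent standard Gaussian vectors $g_1,\dots,g_Q\in\mathbb R^n$ and $h_1,\dots,h_Q\in\mathbb R^p$, independent of $U$;*
- *orthonormal systems $(\mathsf v_i)$ in $\mathbb R^p$ and $(\mathsf w_j)$ in $\mathbb R^n$, whose spans $\mathcal V,\mathcal W$ contain the queries.*

*Set $Gv=\sum_i\langle\mathsf v_i,v\rangle g_i$ and $H\omega=\sum_j\langle\mathsf w_j,\omega\rangle h_j$. Up to $o_P(1)$, uniformly over unit vectors $v\in\mathcal V$ and $\omega\in\mathcal W$,*
$$
\begin{gathered}
Xv=Gv+H^{\mathsf T}v,\qquad X^{\mathsf T}\omega=H\omega+G^{\mathsf T}\omega,\\
G^{\mathsf T}Gv=\delta v,\qquad |H\omega|=1,\qquad G^{\mathsf T}g_0=0,\qquad H^{\mathsf T}\theta=0 .
\end{gathered}\tag{A.1}
$$

*Proof.* Orthonormalize the queries of each type in order. If a query lies in the span of earlier ones, choose a new orthogonal direction measurably.

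Given the past, the block of $X$ orthogonal to all earlier directions still has its original Gaussian law. This follows by induction, since each query reveals a projection of that block that is determined by the past.

When $\mathsf v_i$ is queried, let $\Pi$ project onto the earlier $\mathsf w_j$. Put $g_i=(I-\Pi)X\mathsf v_i+\Pi g'$, with $g'$ a fresh Gaussian vector. Then $g_i$ is standard Gaussian and independent of the past. Define $h_j$ symmetrically.

If $\mathsf w_j$ precedes $\mathsf v_i$, then $X^{\mathsf T}\mathsf w_j-h_j$ is orthogonal to $\mathsf v_i$. Hence
$$X\mathsf v_i=g_i+\sum_{j\text{ earlier}}\langle h_j,\mathsf v_i\rangle\mathsf w_j-\Pi g'.$$
Here $\Pi g'=o_P(1)$, and $\langle h_j,\mathsf v_i\rangle\to0$ for later $j$ by independence. This proves the first identity, and the second is symmetric. The others follow from the law of large numbers. ∎

In particular, $\|G\|_{\rm op}\to\sqrt\delta$ and $\|H\|_{\rm op}\to1$.

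**Remark A.1 (Uniformity).** For $x\in\mathbb R^Q$ write $h(x)=\sum_jx_jh_j$. If $x$ is deterministic and $\sum_jx_j^2=a$, then
$$r(x)=z_t+a\theta+h(x)$$
has, jointly with $\theta$, the law of $z_{t+a}$. The vectors $h(x')$ with $x'\perp x$ are independent of $(\theta,r(x))$.

The estimates below involve finitely many such parameters in a compact set, and both sides are $O_P(1)$-Lipschitz in them. By a finite net, their $o_P(1)$ errors are uniform in the parameters. They therefore hold for random parameters as well, such as the coordinates $x$ of $\omega\in\mathcal W$, for which $h(x)=H\omega$.

As a first application, suppose that $\omega\in\mathcal W$, $|\omega|^2\to a>0$ and $r=z_t+a\theta+H\omega+o_P(1)$. Then $m=\hat\eta_{t+a}(r)$ satisfies
$$|\theta-m|^2\to\mathsf e(t+a),\qquad H^{\mathsf T}m=\mathsf e(t+a)\,\omega+o_P(1). \tag{A.2}$$
The first claim follows from (H2) and (H3). For the second, fix $x$. Then $h_j$ equals $\frac{x_j}{t+a}(B_t+h(x))$ plus a Gaussian vector independent of $(\theta,r(x))$. Lemma A.1(c) gives $\langle h_j,m\rangle\to x_j\,\mathsf e(t+a)$.

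## Appendix B. AMP achieves Bayes optimality

Write $m_t^j,\omega_t^j,r_t^j$ for the iterates of (3) with input $z_t$.

**Lemma B.1.** *Fix $t$ and $j$. In any procedure containing the queries of* (3), *up to $o_P(1)$,*
$$
\begin{gathered}
|\theta-m_t^j|^2=e_{t,j},\qquad \omega_t^j=\psi_{t,j}\big(\sigma g_0+G(\theta-m_t^j)\big),\\
r_t^{j+1}=z_t+\delta\psi_{t,j}\theta+H\omega_t^j .
\end{gathered}
$$

*Proof.* All identities are up to $o_P(1)$. Suppose inductively that $|\theta-m^j|^2=e_{t,j}$ and $H^{\mathsf T}m^j=e_{t,j}\omega^{j-1}$. This holds for $j=0$ by (H1).

Then (A.1) gives the formula for $\omega^j$. It implies $|\omega^j|^2=\delta\psi_{t,j}$ and $G^{\mathsf T}\omega^j=\delta\psi_{t,j}(\theta-m^j)$. The formula for $r^{j+1}$ follows, and (A.2) closes the induction. ∎

**Lemma B.2.** *Assume* (T). *For all $0\le t\le t'$ and $j\ge0$,*
$$|\theta-m_t^{\rm B}|^2\to e_t,\qquad |m_t^j-m_t^{\rm B}|^2\to e_{t,j}-e_t,\qquad |m_{t'}^{\rm B}-m_t^{\rm B}|^2\to e_t-e_{t'} .$$

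*Proof.* Let $I_i(t)=p^{-1}I(\theta;y_1,\dots,y_i,z_t\mid X)$, and let $M_i(t)$ be the corresponding MMSE for $|\cdot|^2$. Then $I_i'=M_i/2$, and $M_i$ is non-increasing and bounded by $R^2$. Lemma B.1 gives $\limsup M_n(t)\le e_t$. We prove the matching lower bound.

*An upper bound on the information.* Row $i+1$ of $X$ is independent of $\theta$ and of the earlier observations. The Gaussian bound on entropy and concavity of the logarithm give
$$I_{i+1}(t)-I_i(t)\le\frac1{2p}\log\Big(1+\frac{M_i(t)}{\sigma^2}\Big)\le\frac{\beta_0+\psi_0M_i(t)}{2p},$$
where $\beta_t=\log(1+e_t/\sigma^2)-\psi_te_t$. For $u\ge0$ put $u_i=u+(n-i)\psi_0/p$. Since $I_i(u_i)-I_i(u_{i+1})\ge\psi_0M_i(u_i)/(2p)$,
$$I_{i+1}(u_{i+1})-I_i(u_i)\le\frac{\beta_0}{2p}+\frac{\psi_0}{2p}\big(M_i(u_{i+1})-M_i(u_i)\big).$$
The integral of the last bracket over $u\in[0,\tau]$ is at most $R^2\psi_0/p$. Sum over $i$, average over $u$, and let $p\to\infty$ and then $\tau\to0$. Since $I_0(\gamma)\to\frac12\int_0^\gamma\mathsf e$, we obtain
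$$\limsup I_n(0)\le\Phi(0),\qquad \Phi(t):=\frac12\int_0^{\gamma_t}\mathsf e+\frac\delta2\beta_t .$$

*The area argument.* From $\beta_t'=e_t\psi_t^2e_t'$ and $\gamma_t'=1-\delta\psi_t^2e_t'$, we get $\Phi'(t)=e_t/2$. Moreover, for every $S>0$,
$$\Phi(S)-\frac12\int_0^S\mathsf e\le\frac{\delta\,\mathsf e(S)}{\sigma^2}.$$
Using $\int_0^SM_n=2(I_n(S)-I_n(0))$ and $I_n(S)\ge I_0(S)$, we conclude that
$$\limsup\int_0^S(e_t-M_n(t))\,dt\le2\delta\,\mathsf e(S)/\sigma^2 .$$
The negative part of the integrand tends to zero boundedly. Letting $S\to\infty$ shows that $M_n(t)\to e_t$ in $L^1_{\rm loc}(dt)$. Monotonicity of $M_n$ and continuity of $e_t$ give convergence at every $t\ge0$.

By orthogonality, $\mathbb E|m_t^j-m^{\rm B}_t|^2\to e_{t,j}-e_t$. Letting $j\to\infty$ and using Lemma B.1 proves the first claim.

Finally, let $m$ be any bounded function of $(X,y,z_{[0,t]})$. Then
$$|m-m_t^{\rm B}|^2=\mathbb E\big[|\theta-m|^2-|\theta-m_t^{\rm B}|^2\,\big|\,X,y,z_{[0,t]}\big]. \tag{B.1}$$
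This gives the other two claims. ∎

## Appendix C. The averaged denoiser

For given $\gamma$ and $s$, write
$$f=\hat\eta_{\gamma+s^2},\qquad \bar\eta(x)=\mathbb Ef(x+s\tilde h),$$
with $\tilde h$ an independent standard Gaussian vector. The next lemma is the main estimate. The leading constants in (b)–(d) come from $\mathsf e$ and do not involve $L$.

**Lemma C.1.** *Let $I\subset(0,\infty)$ be compact, let $L$ be the maximum of $L(\cdot)$ on $I+[0,1]$, and let $\alpha\in(0,1)$. There is $c\in(0,1)$, depending only on $I$, $\alpha$ and the model parameters, with the following property.*

*Fix $\gamma\in I$, $0<s\le c$, and scalars $|\lambda|,|\mu|\le cs$. Put*
$$r=z_\gamma,\qquad \varphi=\theta-\hat\eta_\gamma(r),\qquad\kappa=\kappa(\gamma),\qquad F(u)=\bar\eta(r+u)-\bar\eta(r).$$
*Let $h,h'$ be jointly Gaussian standard vectors, independent of $(\theta,r)$, with $\mathbb E[h'h^{\mathsf T}]=bI_p$. Then, up to $o_P(1)$:*

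(a) $|\bar\eta(r)-\hat\eta_\gamma(r)|\le LRs^2$.

(b) $|F(\mu h)|\le(\sqrt\kappa+\alpha)|\mu|$.

(c) $|\langle\varphi,F(\mu h+\lambda\varphi)\rangle|\le(\kappa+\alpha)|\lambda|$.

(d) *Simultaneously for all $q\in\mathbb R^p$ with $|q|\le cs$,*
$$\big|\langle h',F(\mu h+\lambda\varphi+q)\rangle-b\mu\,\mathsf e(\gamma)\big|\le(\sqrt\kappa+\alpha)|q|+\alpha(|\mu|+|\lambda|).$$

*Proof.* Write $o_c$ for deterministic quantities that tend to zero with $c$, uniformly in $\gamma\in I$ and $s\le c$. We omit additive $o_P(1)$ terms. By (H3), we may replace $\hat\eta_\gamma(r)$ by $\eta_\gamma$ throughout.

**Step 1: bias and Jacobian.** For $0\le\tau\le s^2$, put $B'_\tau=B_{\gamma+\tau}-B_\gamma$ and
$$f_\tau(x)=\mathbb Ef\big(x+\sqrt{s^2-\tau}\,\tilde h\big),\qquad A_\tau=f_\tau(r+B'_\tau).$$
The martingale property and (H3) give, up to an error vanishing in $L^2$,
$$\eta_{\gamma+\tau}=\mathbb E[f(z_{\gamma+s^2})\mid z_{\gamma+\tau}]=\mathbb E\big[f_\tau(z_{\gamma+\tau}+(s^2-\tau)\theta)\mid z_{\gamma+\tau}\big].$$
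Since $f_\tau$ is $L$-Lipschitz and $z_{\gamma+\tau}=r+B'_\tau+\tau\theta$, it follows with the same type of error that
$$|\eta_{\gamma+\tau}-A_\tau|\le LRs^2. \tag{C.1}$$
Taking $\tau=0$ proves (a).

Let $V(\tau)=\mathbb E[|A_\tau-A_0|^2\mid r]$. By (C.1), Lemma A.1(a) and uniform continuity of $\kappa$,
$$|V(\tau)-\kappa\tau|\le o_cs^2 .$$
Given $r$, expand $\tilde h\mapsto f(r+s\tilde h)$ in Hermite polynomials. Let $c_j$ be the mean squared norm of the part of degree $j$. Then $V(\tau)=\sum_{j\ge1}c_j(\tau/s^2)^j$, so
$$\sum_{j\ge2}c_j\le2\big(V(s^2)-2V(s^2/2)\big)\le o_cs^2 .$$
The part of degree one is $sD\tilde h$, where $D=\nabla\bar\eta(r)$ and $\|D\|_{\rm op}\le L$. Put $\mathcal R(x)=f(r+x)-\bar\eta(r)-Dx$. This map is $2L$-Lipschitz, and we have shown that
$$\|D\|_F^2/p\le\kappa+o_c,\qquad \mathbb E_{\tilde h}\mathcal R(s\tilde h)=0,\qquad \mathbb E_{\tilde h}|\mathcal R(s\tilde h)|^2\le o_cs^2. \tag{C.2}$$

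For the trace, Stein's identity gives $s^2\operatorname{Tr}D/p=\mathbb E[\langle B'_{s^2},A_{s^2}\rangle\mid r]$. By (C.1), replacing $A_{s^2}$ with $\eta'=\eta_{\gamma+s^2}$ costs at most $LRs^3$. Write $B'_{s^2}=z_{\gamma+s^2}-r-s^2\theta$. Orthogonality then gives
$$\mathbb E[\langle B'_{s^2},\eta'\rangle\mid r]=\mathbb E[\langle B'_{s^2},\eta'-\theta\rangle\mid r]=s^2\,\mathbb E[|\theta-\eta'|^2\mid r].$$
Hence
$$|\operatorname{Tr}D/p-\mathsf e(\gamma)|\le o_c. \tag{C.3}$$
Finally, note that $F(u)=Du+\bar{\mathcal R}(u)$, where $\bar{\mathcal R}(u)=\mathbb E_{\tilde h}\mathcal R(u+s\tilde h)$.

**Step 2: proof of (b).** Condition on $r$. By (C.2), the mean of $\bar{\mathcal R}(\mu h)$ has norm at most
$$2L\big(\sqrt{s^2+\mu^2}-s\big)\le o_c|\mu|.$$
By the Hermite expansion, its variance is at most
$$\frac{\mu^2}{s^2+\mu^2}\,\mathbb E|\mathcal R(\mu h+s\tilde h)|^2\le\frac{\mu^2}{s^2}(o_cs+2L|\mu|)^2\le o_c\mu^2 .$$
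Also $\mathbb E|Dh|^2=\|D\|_F^2/p$. Thus $\mathbb E_h|F(\mu h)|\le(\sqrt\kappa+o_c)|\mu|$, and Gaussian concentration gives (b).

**Step 3: proof of (c).** Let $Y=\lambda\varphi+s\tilde h$, with $\varphi=\theta-\eta_\gamma$. Observing $(r,Y)$ is equivalent to observing $(r,\lambda\theta+s\tilde h)$. This is a Gaussian observation of $\theta$ at level $\gamma+\lambda^2/s^2$. Let $\eta''$ be the corresponding posterior mean.

The vector $Z=f(r+\mu h+Y)-\bar\eta(r)$ is a function of $(r,Y,h)$. Parts (b) and (a) of Lemma A.1 therefore give
$$|\langle\varphi,Z\rangle|=|\langle\eta''-\eta_\gamma,Z\rangle|\le(\sqrt\kappa+o_c)\frac{|\lambda|}s\,|Z| .$$
By the Lipschitz bound and Gaussian concentration,
$$|Z|\le\sqrt{V(s^2)}+L(|\mu|+2R|\lambda|)\le(\sqrt\kappa+o_c)s .$$
As a function of $\tilde h$, the quantity $\langle\varphi,Z\rangle$ concentrates around its mean $\langle\varphi,F(\mu h+\lambda\varphi)\rangle$. This proves (c).

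**Step 4: proof of (d).** Condition on $r$ and fix $\varrho\in[0,s]$. Let $u(h')$ be a measurable maximizer of $\langle h',\bar{\mathcal R}(u)\rangle$ over $|u|\le\varrho$. Set $Y'=u(h')+s\tilde h$.

Comparing the conditional law of $Y'$ with $\mathsf N(0,s^2I_p)$ gives $I(h';Y')\le p\varrho^2/(2s^2)$. A law with mean $m$ has KL divergence at least $p|m|^2/2$ from $\mathsf N(0,I_p)$. Therefore
$$\mathbb E\big|\mathbb E[h'\mid Y']\big|^2\le\varrho^2/s^2 .$$
By Cauchy–Schwarz and (C.2),
$$\mathbb E\sup_{|u|\le\varrho}\langle h',\bar{\mathcal R}(u)\rangle=\mathbb E\big\langle\mathbb E[h'\mid Y'],\mathcal R(Y')\big\rangle\le\frac\varrho s\,(o_cs+2L\varrho).$$
The same bound holds for $-h'$. The supremum is Lipschitz in both $h'$ and $\varrho$. Gaussian concentration and a finite net in $\varrho$ now give
$$|\langle h',\bar{\mathcal R}(u)\rangle|\le o_c|u|\qquad\text{for all }|u|\le(3+2R)cs .$$
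This range includes $u=\mu h+\lambda\varphi+q$ with probability tending to one.

It remains to bound $\langle h',Du\rangle$. Given $(\theta,r)$, the standard concentration of Gaussian linear and quadratic forms gives
$$\langle h',Dh\rangle=b\operatorname{Tr}D/p,\qquad\langle h',D\varphi\rangle=0,\qquad|D^{\mathsf T}h'|^2=\|D\|_F^2/p .$$
Combining these with (C.2) and (C.3), and taking $c$ small, proves (d). ∎

## Appendix D. Proof of Theorem 1

Fix a time horizon $T$. Constants $C$ depend only on $T$ and the model parameters.

The proof compares the algorithm with AMP run on the true process for $k$ iterations. The integer $k$ is used only in the analysis. Call a quantity *negligible* if it tends to zero in probability when first $p\to\infty$ and then $k\to\infty$. Write $\approx$ for equality up to negligible terms.

The number $Q$ of queries will depend on $k$. This is harmless, because the constants in Lemmas A.2 and C.1 do not depend on $Q$.

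### D.1 Approximate fixed points

Fix $t\in[0,T]$ and a procedure containing the AMP iterates at time $t$ through step $k$. Define
$$m_*=m_t^k,\qquad\omega_*=\mathsf S_t(\omega_t^k),\qquad r_*=z_t+a_t\theta+H\omega_* .$$
By Lemma B.2, $m_t^{k-1}\approx m_t^k\approx m_t^{\rm B}$. Lemma B.1 then gives $\omega_t^{k-1}\approx\omega_t^k\approx\omega_*$ and $r_t^{k+1}\approx r_*$. For large $k$, it also gives $|\omega_*|^2=a_t$ with probability tending to one. Consequently,
$$\omega_*\approx\psi_t\big(\sigma g_0+G(\theta-m_*)\big),\qquad G^{\mathsf T}\omega_*\approx a_t(\theta-m_*), \tag{D.1}$$
$$z_t+X^{\mathsf T}\omega_*+a_tm_*\approx r_*,\qquad\psi_t(y-Xm_*+e_t\omega_*)\approx\omega_* . \tag{D.2}$$

By (A.2), $|\theta-\hat\eta_{\gamma_t}(r_*)|^2\approx e_t$. The same holds for $\hat\eta_{\gamma_t}(r_t^{k+1})$, which is a function of $(X,y,z_t)$. Thus (B.1) yields
$$\hat\eta_{\gamma_t}(r_*)\approx m_t^{\rm B}\approx m_* . \tag{D.3}$$

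### D.2 The stabilized iteration is a contraction

The *ideal step* is (4) with the average over $i$ replaced by its expectation $\bar\eta$.

**Proposition D.1.** *There are $K\in\mathbb N$, $C_1\ge1$ and $c_1>0$, depending only on $T$ and the model parameters, such that the following holds for $0<s\le c_1$ and $t\in[0,T]$.*

*Let $(\tilde m^j,\tilde\omega^j)_{0\le j\le K}$ be queries of the procedure, related by ideal steps at time $t$ with input $z_t+d$. Put*
$$\mathcal E_j=|\tilde m^j-m_*|+|\tilde\omega^j-\omega_*|.$$
*On the event $\mathcal E_0+|d|\le c_1s$, up to a negligible term,*
$$\mathcal E_K\le\tfrac12\mathcal E_0+C_1(|d|+s^2).$$

*Proof.* We omit negligible terms and the subscript $t$. Put $\chi=|d|+s^2$ and $\varphi=\theta-m_*$. Let $P$ be the orthogonal projection onto $\omega_*^\perp$.

Fix $\alpha\in(0,1)$, to be chosen later, and take $c$ from Lemma C.1 with $I=[\gamma_0,\gamma_T]$. The constants $C$ below do not depend on $\alpha$ or $s$.

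By Remark A.1 and (D.3), Lemma C.1 applies with $r=r_*$, $\mu h=H\nu$ and $h'=H\nu'$. It does so simultaneously for all $\nu,\nu'\in P\mathcal W$ with $|\nu|\le cs$ and $|\nu'|=1$, and all $|\lambda|\le cs$. Taking the supremum over $\nu'$ in part (d) gives, for $|q|\le cs$,
$$|PH^{\mathsf T}F(H\nu+\lambda\varphi+q)-e\nu|\le(\sqrt\kappa+\alpha)|q|+\alpha(|\nu|+|\lambda|). \tag{D.4}$$

The ideal step is Lipschitz. By (D.2), (D.3) and Lemma C.1(a), with input $z_t$ it moves $(m_*,\omega_*)$ by at most $Cs^2$. Hence
$$\mathcal E_{j+1}\le C(\mathcal E_j+\chi). \tag{D.5}$$
When $\mathcal E_j+\chi$ is small, the argument of $\mathsf S$ is within $\sqrt a/2$ of $\omega_*$. In that case $|\tilde\omega^{j+1}|=\sqrt a$.

Now let $j\ge1$, with $|\tilde\omega^j|=\sqrt a$. Suppose that $\mathcal E_j+\chi\le c's$, for a small constant $c'$ chosen after $c$. Define
$$v^j=\tilde m^j-m_*,\qquad\nu^j=\tilde\omega^j-\omega_*,$$
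$$\zeta^j=\nu^j+\psi PGv^j,\qquad\lambda_j=\psi a\langle\varphi,v^j\rangle .$$

*The input of the denoiser.* By (D.2) and (A.1), this input is $r_*+u^j$, where
$$u^j=d+H\nu^j+G^{\mathsf T}\nu^j+av^j .$$
By (A.1) and (D.1), $G^{\mathsf T}PGv^j=\delta v^j-a\langle\varphi,v^j\rangle\varphi$. Since $a=\delta\psi$, the term $av^j$ cancels:
$$u^j=HP\nu^j+\lambda_j\varphi+q^j,\qquad q^j=d+G^{\mathsf T}\zeta^j+H(I-P)\nu^j .$$
Both $\tilde\omega^j$ and $\omega_*$ have norm $\sqrt a$, so $|(I-P)\nu^j|=|\nu^j|^2/(2\sqrt a)$. Therefore
$$|q^j|\le\sqrt\delta\,|\zeta^j|+|d|+C\mathcal E_j^2 .$$
For small $c'$, each of $|P\nu^j|$, $|\lambda_j|$ and $|q^j|$ is at most $cs$. Lemma C.1(a) gives
$$|v^{j+1}-F(u^j)|\le Cs^2 .$$

*The residual.* For $|x|\le\sqrt a/2$, we have $\mathsf S(\omega_*+x)=\omega_*+Px+O(|x|^2)$. Apply this with $x=\psi(e\nu^j-Xv^{j+1})$, and use (A.1) and (D.5). We find
$$\big|\zeta^{j+1}-\psi(eP\nu^j-PH^{\mathsf T}v^{j+1})\big|\le C(\mathcal E_j^2+\chi).$$

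*A triangular system.* Put $\mathrm{err}_j=C(\alpha\mathcal E_j+\mathcal E_j^2+\chi)$. Recall that $\psi\sqrt{\delta\kappa}=\rho$ and $\psi a\kappa=\rho^2$. We claim that
$$
\begin{aligned}
|\zeta^{j+1}|&\le\rho|\zeta^j|+\mathrm{err}_j,\\
|\lambda_{j+1}|&\le\rho^2|\lambda_j|+C|\zeta^j|+\mathrm{err}_j,\\
|v^{j+1}|&\le\rho|v^j|+C|\lambda_j|+C|\zeta^j|+\mathrm{err}_j .
\end{aligned}
$$
The first line follows from (D.4) and the bound on $q^j$. The second follows from Lemma C.1(c), after removing $q^j$ by the Lipschitz bound on $F$. The third follows from Lemma C.1(b), after removing $\lambda_j\varphi+q^j$ in the same way, and from $|\nu^j|\le\psi\sqrt\delta\,|v^j|+|\zeta^j|$.

For $A\ge1$, let
$$\mathcal L_j=A^2|\zeta^j|+A|\lambda_j|+|v^j| .$$
This is comparable to $\mathcal E_j$, with constants depending on $A$. With $\bar\rho=\max_{t\le T}\rho_t<1$, the system gives
$$\mathcal L_{j+1}\le(\bar\rho+2C/A)\mathcal L_j+3A^2\,\mathrm{err}_j .$$
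Choose $A$ large, then $\alpha$ small, and then $c'$ small. We obtain
$$\mathcal L_{j+1}\le\rho'\mathcal L_j+C'\chi,\qquad\rho'=(3+\bar\rho)/4,$$
with $C'$ independent of $s$. Using (D.5) for the first step, this gives
$$\mathcal E_j\le C''\big((\rho')^j\mathcal E_0+\chi\big).$$
Since $\mathcal E_0+\chi\le2c_1s$, a small enough $c_1\le c$ keeps all iterates in the region $\mathcal E_j+\chi\le c's$, by induction. Finally, take $K$ with $C''(\rho')^K\le1/2$. ∎

### D.3 Completing the proof of Theorem 1

Let $\Delta=T/N\le1$ and $t_\ell=\ell\Delta$. Drive Algorithm 1 by the innovations (2), so that
$$\sqrt\Delta\,w_\ell=W_{t_\ell}-W_{t_{\ell-1}} .$$
Since $W$ is independent of $(X,y)$, the pair $(\theta,\theta^{\rm alg})$ is, given $(X,y)$, a coupling of $\mu_{X,y}$ and $\mu^{\rm alg}_{X,y}$. It suffices to bound $\mathbb E|\theta-\theta^{\rm alg}|^2$.

**A comparison run.** The innovations are not computed by a procedure, so we approximate them. Put $u_{\ell,i}=t_{\ell-1}+i\Delta/k$ and
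$$\bar m_\ell=\frac1k\sum_{i=0}^{k-1}m^k_{u_{\ell,i}},\qquad\tilde W_\ell=z_{t_\ell}-z_{t_{\ell-1}}-\Delta\bar m_\ell .$$
Lemma B.2 and the uniform convergence $e_{t,k}\to e_t$ give $\tilde W_\ell\approx\sqrt\Delta\,w_\ell$.

Run Algorithm 1 with increments $\tilde W_\ell$ and ideal steps. Let $(\tilde z_\ell,\tilde m_\ell,\tilde\omega_\ell)$ be the state after round $\ell$. This run and all the AMP runs just used form one procedure, to which we apply Lemma A.2.

Let $d_\ell=\tilde z_\ell-z_{t_\ell}$, and let $\mathcal D_\ell$ be the distance from the state to the fixed point at time $t_\ell$:
$$\mathcal D_\ell=|\tilde m_\ell-m_*(t_\ell)|+|\tilde\omega_\ell-\omega_*(t_\ell)| .$$
The function $t\mapsto e_t$ is Lipschitz on $[0,T]$. By Lemma B.2 and (D.1), there is therefore a constant $C_0$ such that, up to negligible terms:

- the fixed points at consecutive times $t_{\ell-1},t_\ell$ are within distance $C_0\sqrt\Delta$;
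- $|\bar m_\ell-m_*(t_{\ell-1})|\le C_0\sqrt\Delta$.

**Choice of parameters.** We choose them in the following order.

1. Take $T$ with $1/(1+T)\le\xi^2/16$, and take $K,C_1,c_1$ from Proposition D.1.
2. Take $s\le c_1$ with $6C_1e^{4C_1T}s^2\le\min(c_1s,\xi/4)$.
3. Take $N$ with $C_0\sqrt\Delta\le s^2$.
4. Take $K_0$ so that $\mathcal D_0\le s^2$ up to a negligible term. Lemmas B.1 and B.2 allow this.

**Propagation of errors.** Put $\Lambda_\ell=(1+4C_1\Delta)^\ell s^2\le e^{4C_1T}s^2$. We claim that, up to negligible terms,
$$|d_\ell|+s^2\le\Lambda_\ell,\qquad\mathcal D_\ell\le3C_1\Lambda_\ell .$$
This holds for $\ell=0$. Since $d_\ell=d_{\ell-1}+\Delta(\tilde m_{\ell-1}-\bar m_\ell)$, the induction hypothesis gives
$$|d_\ell|+s^2\le\Lambda_{\ell-1}+\Delta(3C_1\Lambda_{\ell-1}+s^2)\le\Lambda_\ell .$$
At the start of round $\ell$ we have $\mathcal E_0\le\mathcal D_{\ell-1}+s^2$. Hence $\mathcal E_0+|d_\ell|\le5C_1\Lambda_\ell<c_1s$, and Proposition D.1 applies. It gives
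$$\mathcal D_\ell\le\tfrac12(3C_1\Lambda_{\ell-1}+s^2)+C_1\Lambda_\ell\le3C_1\Lambda_\ell ,$$
which proves the claim.

In particular, up to a negligible term,
$$|\theta-\tilde m_N|\le\sqrt{e_T}+\xi/4\le\xi/2 .$$

**Returning to the algorithm.** On the event $\|X\|_{\rm op}\le2+\sqrt\delta$, every update of Algorithm 1 is Lipschitz, with a constant independent of $J$, $k$ and $p$. The number of updates has already been fixed.

The vectors $h^{(i)}$ are independent of the comparison run. At each input of that run, the average in (4) therefore differs from $\bar\eta$ by at most $Ls/\sqrt J$ in $L^2$. The two runs also have increments that differ negligibly, and both outputs have norm at most $R$. Hence
$$\limsup_{k}\limsup_p\mathbb E|\theta^{\rm alg}-\tilde m_N|^2\le C_2/\sqrt J,$$
with $C_2$ independent of $J$. Choose $J$ so that this is at most $\xi^2/16$. Then
$$\limsup_p\mathbb E|\theta-\theta^{\rm alg}|^2\le(3\xi/4)^2 . \tag{D.6}$$

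All parameters were chosen from $\xi$ and the model parameters alone. Suppose that no $\epsilon>0$ satisfied Theorem 1 with these parameters. There would then be a sequence of admissible instances, with $\epsilon\to0$, whose error exceeds $\xi^2$. This contradicts (D.6). ∎

## Appendix E. Proofs for the threshold

### E.1 Proof of Corollary 2

The condition $\mathsf t(\gamma)\ge0$ is equivalent to $\mathsf d(\gamma)\ge\delta$. Also,
$$1-\mathsf t'(\gamma)=\frac{\delta}{\mathsf d(\gamma)}\Big(1-\frac{\mathsf d'(\gamma)}{\sigma^2+\mathsf e(\gamma)}\Big). \tag{E.1}$$
Part 1 follows.

For part 2, $\mathsf e$ is the scalar MMSE of $\pi_\Theta$, which is real analytic on $(0,\infty)$ [GWSV11]. In the scalar channel $\kappa=\mathbb E[\operatorname{Var}(\theta\mid z_\gamma)^2]$, so $\kappa\le R^4$ if $\pi_\Theta$ is supported in $[-R,R]$. Comparing with the estimator $z_\gamma/\gamma$ in $L^4$ gives $\kappa\le48/\gamma^2$. Thus $\mathsf d'>0$ near $0$ and near $\infty$, and $\mathsf d$ has finitely many critical points.

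Suppose that $\mathsf d$ has a local maximum, and let $d_0$ be the largest local maximum value. The potential defining $\delta_{\rm alg}$ has derivative $(\mathsf d(\gamma)-\delta)/(2\gamma)$. At $\delta=d_0$, it decreases strictly up to the last solution of $\mathsf d=d_0$, and it has an earlier stationary point. Hence $d_0\le\delta_{\rm alg}$.

It follows, whether or not a local maximum exists, that $\mathsf d'\ge0$ on $\{\mathsf d\ge\delta\}$ for every $\delta>\delta_{\rm alg}$. By (E.1), condition (T) can then fail only if $\delta$ is a critical value of $\mathsf d$. There are finitely many such values. ∎

### E.2 Proof of Proposition 3

Lemma B.1 does not use (T). The first hypothesis therefore gives $\mathbb E|\theta-m_t^{\rm B}|^2\to e_t$ for every $t$.

Let $t'=t+u\le T$ with $u$ small, and let $\hat m$ be the estimator for time $t'$. Among functions of $(X,y,z_t)$, the best $L^2$ approximation of $m_{t'}^{\rm B}$ is $m_t^{\rm B}$. Since $|z_{t'}-z_t|\le Ru+\sqrt u+o_P(1)$, we get
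$$e_t-e_{t'}\le\limsup_p\mathbb E|m_{t'}^{\rm B}-\hat m(z_t)|^2\le\big(C(Ru+\sqrt u)+\iota\big)^2 .$$
Letting $\iota\to0$ shows that $e_t$ is locally Lipschitz. So is $\gamma_t=t+\delta/(\sigma^2+e_t)$.

Thus $\gamma_t$ increases continuously through $[\gamma_0,\infty)$. The identity $\mathsf t(\gamma_t)=t$ and the Lipschitz bound force $\mathsf t'(\gamma_t)>0$. Since $\mathsf t<0$ on $(0,\gamma_0)$, this is (T). ∎

## References

- [AMS22] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. arXiv:2203.05093.
- [BH24] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.
- [BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- [BMDK20] J. Barbier, N. Macris, M. Dia, F. Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Trans. Inf. Theory*, 2020.
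- [BMN20] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. arXiv:1708.03950.
- [Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- [CFLM23] M. Celentano, Z. Fan, L. Lin, S. Mei. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442.
- [CYL24] H. Cui, Z. Yu, J. Liu. Sampling from the random linear model via stochastic localization up to the AMP threshold. arXiv:2407.10763.
- [DM14] Y. Deshpande, A. Montanari. Information-theoretically optimal sparse PCA. *ISIT*, 2014.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
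- [GDKZ24] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion and autoregressive neural networks: a spin-glass perspective. arXiv:2308.14085.
- [GJP+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- [GWSV11] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.
- [HMP24] B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651.
- [Li26] Z. Li. Sampling in the replica symmetric regime: from $\mathbb Z_2$ synchronization to Sherrington–Kirkpatrick model. arXiv:2610.08199.
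- [LS77] R. Liptser, A. Shiryaev. *Statistics of Random Processes I*. Springer, 1977.
- [LSS26] H. Lee, J. S. Sandhu, J. Shi. Potential Hessian Ascent IV: sampling the Sherrington–Kirkpatrick model at $\beta<1$. arXiv:2609.30590.
- [LXC26] I. Lee, X. Xu, Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.
- [MMB16] C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.
- [MW23] A. Montanari, Y. Wu. Posterior sampling in high dimension via diffusion processes. arXiv:2304.11449.
- [RP19] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.
- [RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- [XGP25] Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324.
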